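# COUNTING JORDAN BLOCK LOCAL MINIMIZERS OF THE SPECTRAL ABSCISSA

Claude

*Autonomous unpublished manuscript*

**Key words:** eigenvalue optimization, spectral abscissa, Jordan form, sharp minimizer, Euler–Jacobi formula

**Abstract**

We ask how many sharp local minimizers of the spectral abscissa, on an $(n-1)$-dimensional affine subspace of complex $n\times n$ matrices, consist of a single Jordan block. Suppose the trace is not constant on the subspace, and no nonzero direction in it has just one distinct eigenvalue. We prove that almost every translate then has such a minimizer. No subspace has more than $n!-1$, and each number from $1$ to $n!-1$ occurs on an open set of subspaces. For $n\ge4$, an open set of real subspaces has $n!-(n-1)!$. The existence theorem fails both for real subspaces and for the spectral radius.

## 1 Introduction

The asymptotic decay rate of the system $u'=Xu$ is governed by the *spectral abscissa* $\alpha(X)$, the maximum real part of an eigenvalue of $X$. Burke, Lewis and Overton [3] found an affine family of $n\times n$ matrices, with $n-1$ complex parameters, on which $\alpha$ is minimized by a single Jordan block. They proved that every nearby family has a local minimizer with the same Jordan form, and that it is *sharp*: the objective increases at least in proportion to the distance from it. Let us call such a point a *Jordan minimizer*. How special must a family be to have a Jordan minimizer, and how many can it have?

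The oscillator discussed in [3] gives a hint. The matrix

$$\begin{pmatrix}0&1\\-1&-\mu\end{pmatrix}$$

is similar to a Jordan block at two parameter values, $\mu=\pm2$. The first is a local minimizer and the second is not. We shall see that this balance comes from an identity valid for all $n$.

Earlier work concerns either a given minimizer or a special family. The subdifferential calculus of [5] tests a given Jordan block for optimality. The sequel [4] to [3] shows that the active multiplicities at a nondegenerate critical point survive perturbation. The closest existence theorem we know is due to Blondel, Gürbüzbalaban, Megretski and Overton [2]. For monic complex polynomials under one affine constraint, they show that an optimal polynomial can be chosen with just one distinct root, for both the abscissa and the radius. Their conclusion is global, but the corresponding companion families form a set of measure zero.

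A generic family with $n-1$ parameters contains $n!$ matrices with a single eigenvalue, a count familiar from inverse eigenvalue problems [6]. We attach to each of them a complex *multiplier*, whose real part is positive exactly at a Jordan minimizer. Our first observation is that *the multipliers sum to zero*. Hence no family has more than $n!-1$ Jordan minimizers.

We next fix the direction space of the family. We assume only that each of its nonzero matrices has at least two distinct eigenvalues, and that not all have trace zero. With the help of a theorem of Kostant [10], we show that almost every translate has a Jordan minimizer. So the behaviour established in [3] near one example holds for almost all complex families, and also for structured problems such as diagonal feedback under a weighted budget.

We then show that the bounds $1$ and $n!-1$ are exact: both of them, and all the integers between, occur on open sets of families. The last two sections treat real families and the spectral radius. All the minimizers we count are local.

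## 2 Multipliers

Throughout, $n\ge2$. We write $\mathbf M^n$ for the complex $n\times n$ matrices, $E_{ij}$ for the matrix units, and $J=\sum_i E_{i,i+1}$. The set $\mathcal M$ consists of the matrices similar to $J+\delta I$ for some complex $\delta$. A *family* is a map

$$F(x)=D+Ax\qquad(x\in\mathbf C^{n-1}),$$

where $D\in\mathbf M^n$ and $A:\mathbf C^{n-1}\to\mathbf M^n$ is linear. A point $\bar x$ is a *Jordan minimizer* if $F(\bar x)\in\mathcal M$ and, for some $\delta>0$,

$$\alpha(F(x))\ge\alpha(F(\bar x))+\delta\|x-\bar x\|\quad\text{for all $x$ near $\bar x$.}$$

Split $F(x)=\lambda(x)I+B(x)$ with $\operatorname{tr}B(x)=0$, and write

$$\det(zI-B(x))=z^n+c_2(x)z^{n-2}+\cdots+c_n(x).$$

The zeros of the map $c=(c_2,\dots,c_n)$ are the points where $F$ has a single eigenvalue. A zero $\bar x$ is *simple* if $c'(\bar x)$ is invertible. In that case $\det B$ has nonzero derivative, so the nilpotent matrix $B(\bar x)$ has rank $n-1$, and $F(\bar x)\in\mathcal M$.

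Through a simple zero passes a unique holomorphic path $x(t)$ with

$$x(0)=\bar x,\qquad c(x(t))=(t,0,\dots,0).\tag{2.1}$$

A dot denotes the derivative along this path at $t=0$. The *multiplier* of $\bar x$ is $\theta=\dot\lambda$. For the oscillator, $\lambda=-\mu/2$ and $c_2=1-\mu^2/4$, so the multipliers are $\pm1/2$.

Simple zeros and their multipliers vary holomorphically with $(D,A)$. Multiplying $F$ by a nonzero scalar $\zeta$ multiplies $\lambda$ by $\zeta$ and $c_j$ by $\zeta^j$. Hence

$$\text{the families $(\zeta D,\zeta A)$ and $(\zeta D,A)$ have multipliers $\theta/\zeta$.}\tag{2.2}$$

The following test is a form of the subdifferential condition used in [3, 5]. We give a direct proof, valid for any holomorphic map $F$.

**Proposition 2.3 (Multiplier test)** *A simple zero is a Jordan minimizer if and only if $\operatorname{Re}\theta>0$. If $\operatorname{Re}\theta<0$, it is not a local minimizer. When $F$ and the zero are real, the same statements hold for minimization over $\mathbf R^{n-1}$.*

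**Proof** For small $t>0$ the eigenvalues of $B(x(t))$ lie on the imaginary axis, so

$$\alpha(F(x(t)))=\alpha(F(\bar x))+t\operatorname{Re}\theta+O(t^2).$$

Since $\dot x\ne0$, and the path is real in the real case, this proves the necessity statements.

Suppose now $\operatorname{Re}\theta>0$. For $x$ near $\bar x$, let $\xi_1,\dots,\xi_n$ be the eigenvalues of $B(x)$, and put

$$a=\max_k\operatorname{Re}\xi_k,\qquad R^2=\sum_k|\xi_k|^2.$$

The $\xi_k$ sum to zero, so $a\ge0$ and $|\operatorname{Re}\xi_k|\le na$. The identity $-\xi^2=|\xi|^2-2\xi\operatorname{Re}\xi$ gives

$$c_2=-\tfrac12\sum_k\xi_k^2=\tfrac12R^2+O(aR).$$

Also $c_j=O(R^j)$ for each $j$. As the $c_j$ are local coordinates, we have $\|x-\bar x\|=O(R^2)$ and $\lambda(x)-\lambda(\bar x)=\theta c_2+O(R^3)$. Therefore

$$\alpha(F(x))-\alpha(F(\bar x))=a+\tfrac12R^2\operatorname{Re}\theta+O(aR+R^3)\ge\tfrac14R^2\operatorname{Re}\theta$$

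for small $R$, which proves sharpness. ∎

We call a family *regular* if $c$ has $n!$ simple zeros.

**Example 2.4** Put $x_n=-(x_1+\dots+x_{n-1})$, let $\lambda$ be any linear function, and let

$$B(x)=\operatorname{Diag}(x_1,\dots,x_n)+J+E_{n1}.$$

The characteristic polynomial of $B(x)$ is $\prod_k(z-x_k)-1$. Thus $c(x)=(t,0,\dots,0)$ exactly when $x_1,\dots,x_n$ list the roots of $z^n+tz^{n-2}+1$. The zeros of $c$ are the $n!$ orderings of the roots of $z^n+1$. They are simple, because distinct roots depend holomorphically on the coefficients. So the family is regular, and differentiation gives

$$\dot x_k=-\frac1{nx_k}.$$

## 3 The sum rule

We use two standard facts from algebraic geometry. The first is Bézout's theorem, together with its refinement that an intersection of projective hypersurfaces has at most as many irreducible components as the product of their degrees [7, Example 12.3.1].

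The second is Chevalley's theorem: a subset of $\mathbf C^N$ defined from polynomial equations by Boolean operations and quantifiers is constructible. A constructible set with nonempty interior contains the complement of a proper algebraic subset. In particular, by Example 2.4, the regular pairs $(D,A)$ form a connected open set of full measure.

Call $A$ *separating* if $Ax$ has at least two distinct eigenvalues for every $x\ne0$.

**Lemma 3.1** *The map $c$ has at most $n!$ isolated zeros. If it has $n!$, then it has no other zeros, the family is regular, and $A$ is separating.*

*Whenever $A$ is separating, the equation $c(x)=(t,0,\dots,0)$ has $n!$ solutions counted with multiplicity. They satisfy $\|x\|\le K(1+|t|^{1/2})$, with $K$ independent of $t$.*

**Proof** Homogenize $c_j$ to degree $j$. The parts of top degree are the characteristic coefficients of the traceless part of $Ax$. Hence there are no solutions at infinity exactly when $A$ is separating. The counting statements now follow from Bézout's theorem and its refinement.

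If $A$ is separating, compactness of the unit sphere gives $\delta>0$ such that every large $x$ satisfies $|c_j(x)|\ge\delta\|x\|^j$ for some $j$. For a solution, this index must be $j=2$, which gives the bound. ∎

The next result is an instance of the classical Euler–Jacobi residue formula [8, Chapter 5]. We include the usual proof by traces.

**Theorem 3.2 (Sum rule)** *The $n!$ multipliers of a regular family sum to zero.*

**Proof** The set of $t$ for which $c(x)=(t,0,\dots,0)$ has $n!$ nonsingular solutions is constructible and contains a neighbourhood of $0$. Its complement is therefore finite. On this set, let $\Lambda(t)$ be the sum of $\lambda(x)$ over the solutions. Then $\Lambda$ is holomorphic, and Lemma 3.1 shows $|\Lambda(t)|=O(1+|t|^{1/2})$. So $\Lambda$ extends to an entire function, which is constant by Liouville's theorem. The sum of the multipliers is $\Lambda'(0)=0$. ∎

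**Corollary 3.3 (Bounds)** *Every family has at most $n!-1$ Jordan minimizers, and almost every family has at least one. If the entries of $D$ and $A$ are independent standard complex Gaussians, the expected number is $n!/2$.*

**Proof** A Jordan minimizer is an isolated zero of $c$. Otherwise a nonconstant holomorphic disc of zeros would pass through it. On that disc $\alpha\circ F=\operatorname{Re}\lambda$ would be a harmonic function with a strict local minimum, which is impossible.

If there were $n!$ Jordan minimizers, the family would be regular by Lemma 3.1. All its multipliers would have positive real part, contradicting the sum rule.

The regular pairs with no zero multiplier form a constructible set. It has nonempty interior, by Example 2.4 with $\lambda=x_1$, and hence has full measure. For such a pair, (2.2) shows that only finitely many of the families $\zeta F$ with $|\zeta|=1$ have an imaginary multiplier. By Fubini's theorem, almost every family is regular with no multiplier on the imaginary axis.

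For these families the sum rule supplies a Jordan minimizer. Moreover, each of the $n!$ zeros is a Jordan minimizer for exactly one of $F$ and $-F$, which gives the expectation. ∎

The number of parameters matters here. With more than $n-1$, the map $c$ has no isolated zeros, so there are no Jordan minimizers. With fewer, almost every family misses $\mathcal M$, which has codimension $n-1$.

## 4 Existence

In a structured problem the map $A$ is prescribed, and only $D$ can be assumed generic. We must then exclude the possibility that all the multipliers vanish for every $D$.

Let $\mathfrak g$ denote the traceless matrices. The group $SL_n$ acts on $\bigwedge^k\mathfrak g$ by similarity, preserving the bilinear form

$$(X_1\wedge\dots\wedge X_k,\;Y_1\wedge\dots\wedge Y_k)=\det(\operatorname{tr}X_iY_j).$$

Let $\mathcal C_k$ be the span of the products $X_1\wedge\dots\wedge X_k$ whose factors are pairwise commuting matrices. Kostant [10] proved that the module $\mathcal C_k$ is multiplicity-free. He also showed that its highest weight lines are the lines $\bigwedge^k\mathfrak a$, where $\mathfrak a$ runs over the $k$-dimensional abelian ideals of the Lie algebra of upper triangular traceless matrices. Each such ideal has a basis

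$$E_{i,\,n+1-j}\qquad(1\le i\le p,\ \ 1\le j\le m_i)\tag{4.1}$$

for some partition $m_1\ge\dots\ge m_p\ge1$ of $k$.

**Lemma 4.2** *For $n\ge3$, the products $X^2\wedge X^3\wedge\dots\wedge X^{n-1}$, with $X$ similar to $J$, span $\mathcal C_{n-2}$.*

**Proof** These products span a submodule of $\mathcal C_{n-2}$. If it is proper, then the vectors of $\mathcal C_{n-2}$ orthogonal to it form a nonzero submodule, which contains a highest weight vector. So it suffices, given a partition of $n-2$, to find $X$ similar to $J$ such that $X^2,\dots,X^{n-1}$ pair nonsingularly with the matrices (4.1).

Choose a bijection $\pi:\{1,\dots,n\}\to\{0,\dots,n-1\}$ satisfying

$$\pi(i)=m_{i+1}+\dots+m_p\quad(1\le i\le p),\qquad \pi(n+1-j)=n-j\quad(1\le j\le m_1).$$

The prescribed arguments are distinct because $p+m_1\le n-1$. The prescribed values are distinct because $\pi(p)<\dots<\pi(1)=n-2-m_1$.

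Let $X_{rs}=1$ when $\pi(r)=\pi(s)+1$, and $X_{rs}=0$ otherwise. Then $X$ is similar to $J$. The number

$$\operatorname{tr}(X^lE_{i,n+1-j})=(X^l)_{n+1-j,\,i}$$

is $1$ if $l=n-j-\pi(i)$, and $0$ otherwise. As $(i,j)$ runs through (4.1), the sum $j+\pi(i)$ takes each value $1,\dots,n-2$ exactly once. The pairing matrix is therefore a permutation matrix. ∎

**Theorem 4.3 (Existence)** *Suppose $A$ is separating and $\operatorname{tr}Ax$ is not identically zero. Then, for all $D$ in an open subset of $\mathbf M^n$ of full measure, the problem*

$$\inf_{x\in\mathbf C^{n-1}}\alpha(D+Ax)$$

*has a sharp local minimizer at which $D+Ax$ is similar to a single Jordan block.*

**Proof** Let $A^\circ x$ be the traceless part of $Ax$. The map $A^\circ$ is injective, so its range $L$ has dimension $n-1$. The subspace

$$L_0=\{A^\circ x:\operatorname{tr}Ax=0\}$$

has dimension $n-2$. At a zero $\bar x$ of $c$ with $B(\bar x)=X$, Newton's identities give

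$$c_j'(\bar x)v=-\operatorname{tr}(X^{j-1}A^\circ v).\tag{4.4}$$

We first show that $(D,A)$ is regular for almost all $D$. The similarity class of $J$ has dimension $n^2-n$. Its tangent space at $X$ is the annihilator in $\mathfrak g$ of $X,\dots,X^{n-1}$, and the finitely many other nilpotent classes have smaller dimension [1]. Apply Sard's theorem to the projection of each class to $\mathfrak g/L$, a space of dimension $n^2-n$. For almost all $D$, the range of $B$ meets the class of $J$ transversally and misses the other nilpotent classes. By (4.4) all zeros are then simple, and by Lemma 3.1 there are $n!$ of them.

We next find a simple zero with nonzero multiplier. For $X$ similar to $J$, fix bases and define two determinants:

- $\Delta(X)$, of the trace pairing of $L$ with $X,\dots,X^{n-1}$;
- $\Delta_0(X)$, of the trace pairing of $L_0$ with $X^2,\dots,X^{n-1}$ (equal to $1$ if $n=2$).

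The previous paragraph provides an $X$ with $\Delta(X)\ne0$. When $n\ge3$, some $n-2$ of the commuting powers of this $X$ pair nonsingularly with $L_0$. Thus $\bigwedge^{n-2}L_0$ is not orthogonal to $\mathcal C_{n-2}$, and Lemma 4.2 shows that $\Delta_0$ is not identically zero. The class of $J$ is a connected complex manifold, so it contains a matrix $X$ with $\Delta(X)\Delta_0(X)\ne0$.

Take $D=X$. Then $0$ is a simple zero. By (2.1) and (4.4), the nonzero matrix $A^\circ\dot x$ is annihilated by $X^2,\dots,X^{n-1}$. Since $\Delta_0(X)\ne0$, it lies outside $L_0$, so $\theta=\operatorname{tr}(A\dot x)/n\ne0$.

The set of $D$ having a simple zero with nonzero multiplier is therefore nonempty. It is also open and constructible, so it has full measure. By (2.2) and Fubini's theorem, for almost all $D$ some multiplier has nonzero real part. When the family is also regular, the sum rule gives a multiplier with positive real part. Having a simple zero with such a multiplier is an open condition on $D$, and Proposition 2.3 completes the proof. ∎

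For example, the theorem applies to minimizing $\alpha(D+\operatorname{Diag}y)$ over $y\in\mathbf C^n$ subject to $\sum_kw_ky_k=0$, provided the weights $w_k$ have nonzero sum and are not all equal.

Neither hypothesis can simply be deleted. If the range of $A$ contains $I$, there are no local minimizers. If the trace is constant, every zero of $c$ is a global minimizer, but no simple zero is sharp.

## 5 The number of minimizers

To attain the bounds of Corollary 3.3, a single multiplier must balance all the others. We arrange this by solving for one variable at a time, in imitation of the gambler's doubling strategy. At each stage exactly one partial solution has the wrong sign, and we make the next variable move much faster there than anywhere else.

**Theorem 5.1 (An extreme family)** *There is a regular family with $n!-1$ multipliers in the open right half-plane and one in the open left half-plane.*

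**Proof** Put $d_1=1$, $d_k=x_k$ for $2\le k\le n-1$, and $d_n=-(d_1+\dots+d_{n-1})$. Consider

$$B(x)=\begin{pmatrix}d_1&s_1&&\\&\ddots&\ddots&\\&&d_{n-1}&s_{n-1}\\-a_1&\cdots&-a_{n-1}&d_n\end{pmatrix},$$

where each $s_k$ is an affine function of $x_1$, and each $a_k$ is an affine function of $x_1,\dots,x_k$. With $S_k=s_k\cdots s_{n-1}$ and $P_k(z)=\prod_{i\le k}(z-d_i)$, expansion along the last row gives

$$\det(zI-B)=P_n+\sum_{k=1}^{n-1}a_kS_kP_{k-1}.$$

Let $h_m$ denote the complete homogeneous symmetric polynomial of degree $m$. Since $\sum_i d_i=0$, Newton's interpolation formula gives

$$z^n+tz^{n-2}=P_n+\sum_{k=1}^{n-1}Q_kP_{k-1},$$

where $Q_k=h_{n-k+1}(d_1,\dots,d_k)+t\,h_{n-k-1}(d_1,\dots,d_k)$. Thus the equation $c(x)=(t,0,\dots,0)$ is equivalent to the system

$$Q_k=a_kS_k\qquad(k=1,\dots,n-1),\tag{5.2}$$

whose $k$th equation involves only $x_1,\dots,x_k$ and $t$. The two systems differ by a triangular matrix with unit diagonal, so nonsingular solutions of (5.2) at $t=0$ are simple zeros of $c$.

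We choose the entries inductively so that the following holds for each $k$.

> At $t=0$, the first $k$ equations have $n(n-1)\cdots(n-k+1)$ solutions in $\mathbf C^k$, all nonsingular. For some linear function $\ell_k$ on $\mathbf C^k$, the number $\operatorname{Re}\dot\ell_k$ is negative at one solution and positive at all the others.

For $k=1$, choose $a_1,s_1,\dots,s_{n-1}$ to be the linear factors of $x_1^n-x_1+1$. Since $Q_1=1+t$, the first equation reads $t=x_1^n-x_1$. At $x_1=0$ we have $\dot x_1=-1$, and at the other $n-1$ solutions $\dot x_1=1/(n-1)$. We take $\ell_1=x_1$. At each solution $a_1S_1=1$, so no $S_k$ vanishes there.

Now let $2\le k\le n-1$. Write $w=(x_1,\dots,x_{k-1})$, $y=x_k$ and $m=n-k+1\ge2$. Let $w^*$ be the solution of the first $k-1$ equations at which $\operatorname{Re}\dot\ell_{k-1}<0$. Its velocity is nonzero. Hence there is an affine function $\tau(w)$ that vanishes at $w^*$, vanishes at no other solution, and satisfies $S_k\dot\tau=1$ at $w^*$. Set

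$$a_k=\frac{b\,y}{S_k(w^*)}+C\tau(w),$$

with positive constants $b$ and $C$ to be chosen in that order.

Along the path $w(t)$ through any solution of the earlier equations, the $k$th equation takes the form

$$G(y,t)=C\kappa(t),\qquad \kappa(t)=S_k(w(t))\,\tau(w(t)).\tag{5.3}$$

Here $G$ is monic of degree $m$ in $y$, holomorphic in $t$, and independent of $C$.

*Solutions above $w^*$.* In this case $\kappa(0)=0$ and $\dot\kappa=1$. At $t=0$, equation (5.3) becomes $f(y)=0$, where

$$f(y)=h_m(d_1,\dots,d_{k-1},y)-by.$$

As $b\to\infty$,

$$b^{-m/(m-1)}f\big(b^{1/(m-1)}\eta\big)\to\eta^m-\eta$$

coefficientwise. The derivative of the limit is $-1$ at one root and $m-1$ at the others. Fix $b$ so large that $f$ has $m$ simple roots, with $\operatorname{Re}(1/f')$ negative at one of them and positive at the rest. These roots do not depend on $C$. Differentiating (5.3) gives

$$\dot y=\frac{C}{f'(y)}+O(1)\quad\text{as }C\to\infty.$$

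*Solutions above $w\ne w^*$.* In this case $\kappa(0)\ne0$. With $\epsilon=C^{-1/m}$ and $\eta=\epsilon y$, equation (5.3) becomes

$$\epsilon^mG(\eta/\epsilon,t)=\kappa(t).$$

The left side is holomorphic in $(\eta,\epsilon,t)$ and equals $\eta^m$ at $\epsilon=0$. For large $C$, the implicit function theorem gives $m$ nonsingular solutions with $\dot\eta$ bounded. Hence $\dot y=O(C^{1/m})=O(C^{1/2})$.

Now define

$$\ell_k=\ell_{k-1}+C^{-3/4}y.$$

Above each $w\ne w^*$ we have $\dot\ell_k\to\dot\ell_{k-1}$ as $C\to\infty$. Above $w^*$ we have $\dot\ell_k=C^{1/4}/f'(y)+O(1)$. Any sufficiently large $C$ therefore completes the induction. The required family is $F=\ell_{n-1}I+B$. ∎

**Theorem 5.4 (All counts occur)** *For each integer $\nu$ with $1\le\nu\le n!-1$, there is a nonempty open set of families with exactly $\nu$ Jordan minimizers.*

**Proof** It suffices to find a regular family with $\nu$ multipliers in the open right half-plane and the rest in the open left half-plane. Theorem 5.1 does this for $n=2$, so assume $n\ge3$.

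For real $r$, the product

$$\Pi_r=\prod_{i\ne j}(\theta_i-r\theta_j)$$

is symmetric in the multipliers. It is therefore a holomorphic function on the connected set of regular families. We claim it is not identically zero.

For $r=-1$, use the family of Theorem 5.1. A sum $\theta_i+\theta_j$ has positive real part if it omits the exceptional multiplier. Otherwise it has negative real part, by the sum rule and because $n!>2$.

For $r\ne-1$, use Example 2.4. The $n!$ velocity vectors $v_i$ there are distinct and have the same nonzero length, so $v_i-rv_j\ne0$ for $i\ne j$. Choose $\lambda$ to vanish on none of these differences. This proves the claim.

Take a small ball around the family of Theorem 5.1 on which the multipliers are holomorphic and stay in their half-planes. By the claim, no ratio $\theta_i/\theta_j$ with $i\ne j$ is a real constant on the ball. By the open mapping theorem, each ratio is real only on a closed nowhere dense subset. So the ball contains a family $F$ for which none of these ratios is real.

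The multipliers of $e^{\mathrm i\omega}F$ are $e^{-\mathrm i\omega}\theta_j$. As $\omega$ increases from $0$ to $\pi$, they cross the imaginary axis one at a time. The number in the right half-plane passes from $n!-1$ to $1$ in unit steps, and so takes the value $\nu$ on some open interval of angles. ∎

## 6 Real families

For real data and real parameters, Jordan minimizers need not exist, even generically. Example 2.4 with real $\lambda$ has no real zeros, and the same holds for all nearby real families.

Almost every real family is regular, and so has at most $n!-1$ Jordan minimizers, by Proposition 2.3 and the sum rule. We show that this bound is asymptotically exact. The device of weighting entries so that minors reduce to their antidiagonal terms comes from the Gröbner theory of determinantal ideals; see [9], for example.

**Theorem 6.1 (Many real minimizers)** *For $n\ge4$ there is a nonempty open set of real families that are regular, have all $n!$ zeros real, and have exactly $n!-(n-1)!$ Jordan minimizers.*

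**Proof** Name the parameters $u,y_3,\dots,y_n$, and let $s>0$ be a constant to be chosen. Define a matrix $Y$ by

$$\begin{aligned}
Y_{12}&=u,\qquad Y_{21}=s-u,\\
Y_{i,j+1-i}&=y_j-i&&(3\le j\le n-1,\ \ 1\le i\le j),\\
Y_{i,n+1-i}&=y_n-i(1+u)&&(1\le i\le n),\\
Y_{i+1,n+1-i}&=-nu&&(1\le i\le n-1),
\end{aligned}$$

with all other entries zero. Put $\phi(m)=m^2$ for $2\le m\le n+1$, and $\phi(n+2)=(n+2)^2-2$. For $\epsilon>0$, form $B$ by multiplying each displayed entry $Y_{ik}$ by $\epsilon^{\phi(i+k)}$, and then choosing $B_{11}$ to make the trace zero. The coefficients of $B_{11}$ are $o(\epsilon^{\phi(2)})$ as $\epsilon\to0$. Take $\lambda=y_n$.

For each $j=2,\dots,n$, the function $\phi$ has an increasing affine minorant $\psi_j$ touching it at $j+1$. If $j<n$, we take slope $2j+2$, and there is no other point of contact. If $j=n$, we take slope $2n+1$, and the points of contact are $n$, $n+1$ and $n+2$.

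The coefficient $c_j$ is $(-1)^j$ times the sum of the $j\times j$ principal minors. A nonzero term belonging to a permutation $\sigma$ of an index set $S$ has order in $\epsilon$ at least

$$\sum_{i\in S}\phi(i+\sigma(i))\ \ge\ j\,\psi_j\Big(\frac2j\sum_{i\in S}i\Big)\ \ge\ j\,\phi(j+1).$$

Equality holds exactly when $S=\{1,\dots,j\}$ and every $i+\sigma(i)$ is a point of contact. Hence the polynomials $\epsilon^{-j\phi(j+1)}c_j$ converge coefficientwise to

$$\tilde c_2=u(u-s),\qquad \tilde c_j=\pm\prod_{i=1}^j(y_j-i)\quad(3\le j<n),\qquad \tilde c_n=\pm\det T.$$

Here $T$, obtained by reversing the order of the columns, is tridiagonal, with

$$T_{ii}=y_n-i(1+u),\qquad T_{i,i+1}T_{i+1,i}=\beta_i:=nu\,(i-y_{n-1}).$$

We solve $\tilde c=(t,0,\dots,0)$ for small $t$. For $3\le j<n$, the variable $y_j$ is a constant in $\{1,\dots,j\}$, giving $(n-1)!/2$ choices in all. Fix one, and write $r=y_{n-1}$. At $t=0$, either $u=s$ and $\dot u=1/s$, or $u=0$ and $\dot u=-1/s$.

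For large $u$, the expression $u^{-n}\det T$ is a real polynomial in $y_n/u$ and $1/u$. At $1/u=0$ it reduces to $\prod_i(y_n/u-i)$. Its roots are therefore $y_n=u\,g_i(1/u)$, where $g_i$ is real analytic and $g_i(0)=i$. Fix $s$ so large that, for every $r$, these roots are simple at $u=s$ and have positive derivative in $u$. All the zeros with $u=s$ then have $\dot y_n>0$.

Near $u=0$, expanding the determinant to first order gives the $n$ simple roots

$$y_n=i(1+u)+\beta_{i-1}-\beta_i+O(u^2)\qquad(i=1,\dots,n),$$

where we set $\beta_0=\beta_n=0$. Their derivatives in $u$ at $0$ are

$$1+n(r-1)\quad(i=1),\qquad i-n\quad(1<i<n),\qquad n(n-r)\quad(i=n).$$

Since $\dot u<0$, we have $\dot y_n<0$ for $i=1$ and $i=n$, and $\dot y_n>0$ otherwise.

The limiting system thus has $n!$ real simple zeros. The derivative $\dot\lambda$ is negative at $(n-1)!$ of them and positive at the rest. Positive rescaling of the $c_j$ does not affect these signs. By the implicit function theorem, the same description holds for the actual family when $\epsilon$ is small, and then for all real families near it. Proposition 2.3 gives the result. ∎

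We do not know whether a regular real family can have $n!-1$ Jordan minimizers for every $n$.

## 7 The spectral radius

The local theory of [3] has a counterpart for the spectral radius $\rho$, as its authors remark, and the single-root theorem of [2] covers both functions. Our bounds, by contrast, distinguish between them.

**Theorem 7.1 (Spectral radius)** *For each integer $\nu$ with $0\le\nu\le n!$, there is a nonempty open set of complex families on which $\rho$ has exactly $\nu$ sharp local minimizers in $\mathcal M$. For $\nu=0$, the set can be chosen so that no local minimizer lies in $\mathcal M$.*

**Proof** Let $\bar x$ be a simple zero with eigenvalue $\lambda_0=\lambda(\bar x)\ne0$ and multiplier $\theta$. Near $\bar x$, a branch of the logarithm defines a holomorphic map $\hat F=\log F$, and $\alpha\circ\hat F=\log(\rho\circ F)$. The eigenvalues of $\hat F$ are $\log\lambda+\log(1+\xi_k/\lambda)$, where the $\xi_k$ are the eigenvalues of $B$.

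To first order in $c$, the power sum $\sum_k\xi_k^j$ equals $-jc_j$ for $2\le j\le n$, and vanishes for all other $j\ge1$. Expanding the logarithm gives, up to $O(\|c\|^2)$,

$$\hat\lambda=\log\lambda+\frac1n\sum_{j=2}^n\frac{(-1)^jc_j}{\lambda_0^{\,j}},\qquad \hat c_j=\frac{c_j}{\lambda_0^{\,j}}+(\text{a linear function of }c_{j+1},\dots,c_n).$$

So $\bar x$ is a simple zero for $\hat F$, with multiplier

$$\hat\theta=\lambda_0\theta+\frac1n,$$

and Proposition 2.3 applies to it.

In Example 2.4 with $\lambda=Kx_1$, every zero has $\hat\theta=(1-K^2)/n$. The choices $K=2$ and $K=1/2$ give $\nu=0$ and $\nu=n!$ respectively. For the remaining values, add a large positive multiple of $I$ to the family constructed in Theorem 5.4. Each $\operatorname{Re}\hat\theta$ then has the sign of $\operatorname{Re}\theta$. In all cases the signs persist under small perturbations. ∎

Thus, with $n-1$ complex parameters, a single Jordan block is almost always among the local minimizers of the spectral abscissa, whereas for the spectral radius it is absent on an open set of problems.
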